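\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Cp}{\mathbb{C}_{+}}

\begin{document}
\begin{frontmatter}

\title{A short proof of string stability for wave-absorbing platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper gives a short proof of the result of Martinec, Herman, Hur\'ak and \v{S}ebek that a symmetric bidirectional platoon of identical vehicles, with an exact wave absorber at one or both ends, is stable and $L_2$ string stable. The open loop $M$ of a vehicle may be any nonconstant rational function that has no poles and no values in $(-\infty,-1/4]$ in the open right half-plane. This condition holds whenever the platoons without absorbers are stable for all lengths, and it cannot be dropped. The proof has two steps. The wave transfer function is the Cayley transform of $\sqrt{1+4M}$, so it is analytic and bounded by one. The equation of an absorber passes from each vehicle to the next, so one induction solves all three configurations. Neither reflection formulas nor phase estimates are needed.
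\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

\subsection{String stability of platoons}
A platoon can be stable for every length and still amplify the commands of its leader more and more as vehicles are added. \emph{String stability} excludes this behaviour. The notion was formalized in \cite{Swaroop1996}, and we use the $L_2$ version of \cite{Eyre1998}.

Martinec, Herman, Hur\'ak and \v{S}ebek \cite{Martinec2013} adapted the wave-based control of O'Connor \cite{OConnor2007} to platoons with symmetric bidirectional control. They placed a \emph{wave absorber} on the leader, on the last vehicle, or on both. Their main theoretical result \cite[Section~5.4]{Martinec2013} is that all three configurations are stable and $L_2$ string stable, with gain at most $2$. It takes the stability of the platoon without absorbers as its starting point.

\subsection{Earlier wave-based proofs}
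The proof in \cite{Martinec2013} splits every position into two travelling waves, computes their reflections at a forced end and at a free end, and assembles the closed loop from these pieces. The bound $|G|\le 1$ for the \emph{wave transfer function} $G$ comes from estimates of magnitudes and phases in polar form. The reflections and the bound take three appendices, and the stability of $G$ is argued separately.

The same framework was extended to non-identical agents in \cite[Theorem~5]{Martinec2014}. Stability of $G$ was proved in \cite[Lemma~2]{Martinec2014} and \cite[Theorem~1]{Martinec2016} under a Nyquist condition, for open loops without zeros in the closed right half-plane. The latter proof treats the rational and irrational parts of $G$ separately and tracks their branch cuts; in the symmetric case it already involves $\sqrt{1+4M}$. Chains without absorbers were studied through iterated M\"obius maps in \cite{Yamamoto2016} and \cite{Pates2018}. Our condition on $M$ is a variant of the stability condition of \cite{Yamamoto2016}. In \cite{Pates2018}, $G$ appears as the root of a quadratic equation that lies in the unit disc. That description gives the pointwise bound directly, but leaves analyticity and the closed loop with absorbers to be treated.

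The tools used below are classical. Writing a propagation factor as a Cayley transform is familiar from ladder networks, see \cite[Chapter~22]{Feynman1964}. Terminating a second-order recurrence by one of its first-order factors is the idea of discrete transparent boundary conditions, see \cite{Ehrhardt2001}. The combination $X_{n-1}-GX_n$ of neighbouring positions is used to measure a wave component in \cite[eq.~(44)]{Martinec2014}.

\subsection{Objective of the paper}
Our aim is to prove the result of \cite{Martinec2013}, with the same transfer functions and the same constants, by a shorter route. There are two savings: a) one formula for $G$ gives its analyticity and its bound together, with no restriction on the zeros of $M$, and b) an induction that starts at the absorber replaces the calculus of reflections.

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:cayley} and~\ref{sec:induction} contain the two steps of the proof, and Section~\ref{sec:controller} reads off the theorem. The appendices discuss the condition on $M$, the decay of transients, and the reason why the theorem is stated for exact absorbers.

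\section{LOCAL CONTROL OF THE VEHICLES}
\label{sec:model}
The vehicles are indexed by $n=0,\dots,N$, where $N\ge1$, and $X_n(s)$ is the Laplace transform of the $n$th position. The open loop $M=PC$, the product of the vehicle model and its controller, is a nonconstant real rational function. Symmetric bidirectional control gives
\begin{equation}
 X_n=M\,(X_{n-1}-2X_n+X_{n+1})
 \label{eq:vehicle}
\end{equation}
for $1\le n\le N-1$. A leader without an absorber is \emph{forced}: $X_0=R$, where $R$ is its position command. A last vehicle without an absorber is \emph{free}: $X_N=M(X_{N-1}-X_N)$. This is (\ref{eq:vehicle}) for $n=N$ with a fictitious neighbour $X_{N+1}=X_N$. We set the reference distance to zero; by linearity, this does not affect the transfer functions studied here.

Let $\Cp=\{s:\re s>0\}$. We assume that
\begin{equation}
 1+4M(s)\in\mathbb{C}\setminus(-\infty,0]\qquad\text{for all } s\in\Cp .
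 \tag{H}\label{eq:H}
\end{equation}
In particular, $M$ has no poles in $\Cp$. This adds nothing to the premises of \cite{Martinec2013}: \ref{app:condition} shows that \eqref{eq:H} holds if the platoons without absorbers are stable for all $N$, and that the theorem fails without it.

The example of \cite{Martinec2013} is the PI model $M=(k_{\rm p}s+k_{\rm i})/(s^2(s+\xi))$. We take it with positive parameters and $\xi k_{\rm p}>k_{\rm i}$, which includes the values $\xi=k_{\rm p}=k_{\rm i}=4$ used there. For $\lambda>0$, the equation $M(s)=-1/\lambda$ reads
\begin{equation}
 s^3+\xi s^2+\lambda k_{\rm p}s+\lambda k_{\rm i}=0 .
 \label{eq:cubic}
\end{equation}
By the Routh--Hurwitz test all its roots have negative real part, so \eqref{eq:H} holds.

\section{WAVE TRANSFER FUNCTION}

\subsection{The wave transfer function as a Cayley transform}
\label{sec:cayley}
Using the principal square root, put
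\begin{equation}
 w=\sqrt{1+4M},\qquad G=\frac{w-1}{w+1}.
 \label{eq:G}
\end{equation}
By \eqref{eq:H}, $w$ is analytic in $\Cp$ and $\re w>0$ there. A point with positive real part is closer to $1$ than to $-1$. Hence
\begin{equation}
 G \text{ is analytic in } \Cp \text{ and } |G|<1 \text{ there.}
 \label{eq:bound}
\end{equation}
Since $M=(w^2-1)/4$ and $1-G=2/(w+1)$, we have
\begin{equation}
 G=M(1-G)^2 .
 \label{eq:quadratic}
\end{equation}
Multiplying (\ref{eq:vehicle}) by $(1-G)^2\ne0$ and rearranging therefore gives the equivalent equation
\begin{equation}
 X_n-GX_{n+1}=G\,(X_{n-1}-GX_n).
 \label{eq:factor}
\end{equation}
For any integer $L\ge1$, the sequences $G^n$ and $G^{L-n}$ satisfy it for $1\le n\le L-1$. Here $G^0=1$, also at zeros of $G$.

\subsection{Agreement with the original definition}
We check that $G$ is the function $G_1$ of \cite{Martinec2013}. With $\alpha=2+1/M$, equation (\ref{eq:quadratic}) becomes $G^2-\alpha G+1=0$, so $G$ is a branch of $\frac12(\alpha-\sqrt{\alpha^2-4})$. The branch $G_1$ is defined as the limit, for $N\to\infty$, of the transfer function $K_N=X_1/X_0$ of a platoon with a free rear end. The sequence $G^n+G^{2N+1-n}$ satisfies (\ref{eq:factor}) and has equal values at $N$ and $N+1$. Thus in $\Cp$
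\begin{equation}
 K_N=\frac{G+G^{2N}}{1+G^{2N+1}}\longrightarrow G ,
 \label{eq:K}
\end{equation}
and $G=G_1$.

\section{ABSORPTION AT A PLATOON END}

\subsection{The absorbing laws}
An absorbing leader with command $R$ and an absorbing last vehicle with command $Q$ obey, respectively,
\begin{align}
 X_0-R&=G\,(X_1-GR), \label{eq:lead}\\
 X_N-Q&=G\,(X_{N-1}-GQ). \label{eq:rear}
\end{align}
These are the laws of \cite{Martinec2013} with the auxiliary signals eliminated. There, the leader obeys $X_0=R+B_0$ with $B_0=GX_1-G^2A_0$ and $A_0=X_0-B_0=R$, and the last vehicle obeys the mirror image of this law. As in that analysis, the end vehicles follow their commanded positions exactly.

\subsection{Passing the absorbing law along the platoon}
\label{sec:induction}
Fix $s\in\Cp$. Suppose that the leader is absorbing and that (\ref{eq:vehicle}) holds for $1\le n\le L-1$. The sequence $Y_n=X_n-G^nR$ satisfies (\ref{eq:factor}), and (\ref{eq:lead}) says that $Y_0-GY_1=0$. By induction, (\ref{eq:factor}) gives $Y_n=GY_{n+1}$ for all $n<L$. Therefore
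\begin{equation}
 X_n=G^nR+G^{L-n}Y_L,\qquad 0\le n\le L .
 \label{eq:solution}
\end{equation}
Conversely, (\ref{eq:solution}) satisfies (\ref{eq:factor}) and (\ref{eq:lead}) for every value of $Y_L$. The other end of the platoon determines this one remaining unknown.

\section{WAVE-ABSORBING CONTROLLERS}
\label{sec:controller}

\subsection{Front-sided controller}
The leader is absorbing and the last vehicle is free. Take $L=N+1$ in (\ref{eq:solution}). Then $0=X_N-X_{N+1}=(1-G)(G^NR-Y_{N+1})$, so $Y_{N+1}=G^NR$ and
\begin{equation}
 X_n=(G^n+G^{2N+1-n})\,R .
 \label{eq:front}
\end{equation}

\subsection{Rear-sided controller}
The leader is forced and the last vehicle is absorbing. Counting the vehicles from the rear, (\ref{eq:solution}) gives $X_n=G^{N-n}Q+G^nZ$ for some $Z$. The condition $X_0=R$ means $Z=R-G^NQ$, so
\begin{equation}
 X_n=G^nR+(G^{N-n}-G^{N+n})\,Q .
 \label{eq:back}
\end{equation}

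\subsection{Two-sided controller}
Both ends are absorbing. Take $L=N$ in (\ref{eq:solution}). Then $X_N-GX_{N-1}=(1-G^2)Y_N$, while (\ref{eq:rear}) requires this to be $(1-G^2)Q$. Hence $Y_N=Q$ and
\begin{equation}
 X_n=G^nR+G^{N-n}Q .
 \label{eq:two}
\end{equation}

\subsection{Asymptotic and string stability}
As in \cite[Definition~3]{Martinec2016}, a possibly irrational transfer function is \emph{asymptotically stable} if it is analytic and bounded in $\Cp$. It is standard that such a function defines a causal system whose $L_2$-induced norm is the supremum of its modulus over $\Cp$. A platoon is \emph{$L_2$ string stable} if these norms, from the commands to the positions, have a bound independent of $n$ and $N$.

\begin{theorem}
Let $M$ satisfy \eqref{eq:H}. For every $N\ge1$, the platoon with the exact Front-sided, Rear-sided or Two-sided controller has the unique solution \eqref{eq:front}, \eqref{eq:back} or \eqref{eq:two}, respectively. Every transfer function from a command $R$ or $Q$ to a position $X_n$ is asymptotically stable and has $L_2$-induced norm at most $2$, and at most $1$ in the Two-sided case. In particular, all three platoons are $L_2$ string stable.
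\end{theorem}

\begin{proof}
The solutions were found above. Each transfer function in them is a sum of at most two terms $\pm G^k$ with $k\ge0$, and a single such term in \eqref{eq:two}. Apply \eqref{eq:bound}.
\end{proof}

Equations (\ref{eq:front})--(\ref{eq:two}) are the three formulas of \cite[Section~5.4]{Martinec2013}. The inputs are written there as $X_0$ and $X_N$, but they stand for the commands, as \cite[eq.~(32)]{Martinec2013} and \cite[Definition~3]{Martinec2014} show.

The frequency-response bound of \cite[Appendix~C]{Martinec2013} needs no hypothesis on $M$, and it also follows from (\ref{eq:G}). Wherever $M(\jmath\omega)$ is finite, the principal root has $\re w\ge0$, so $|G(\jmath\omega)|\le1$. At a pole of $M$ the limiting value is $G=1$.

\section{CONCLUSIONS}
For identical vehicles satisfying \eqref{eq:H} and exact absorbers, stability and string stability rest on two facts: i) $G$ is the Cayley transform of a function with positive real part, and ii) the vehicle equation preserves the relation $Y_n=GY_{n+1}$ imposed by an absorber. The second fact makes every closed-loop transfer function a sum of at most two signed powers of $G$, and the first bounds these powers.

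Approximate absorbers are not covered. It is remarked in \cite{Martinec2013} that stability survives when $G$ is replaced by a finite impulse response (FIR) filter, because such a filter is itself stable. \ref{app:fir} shows that this is false in general.

\appendix

\section{The condition on the open loop}
\label{app:condition}
Suppose that \eqref{eq:H} fails. Equivalently, $\alpha=2+1/M$ takes a value in $[-2,2]$ at some $s_0\in\Cp$.

\emph{Then some platoon without absorbers is unstable.} The angles $\theta=(2k-1)\pi/(2N+1)$, where $N\ge1$ and $1\le k\le N$, are dense in $[0,\pi]$. The nonconstant function $\alpha$ is an open map, so $\alpha(s_1)=2\cos\theta$ for one such angle and some $s_1\in\Cp$. The sequence $X_n=\sin n\theta$ satisfies $\alpha(s_1)X_n=X_{n-1}+X_{n+1}$, $X_0=0$ and $X_{N+1}=X_N$. Hence $e^{s_1t}\sin n\theta$ is a growing mode with the leader at rest.

\emph{Moreover, no analytic choice of $G$ gives string stability.} Let $G$ be any analytic solution of (\ref{eq:quadratic}) in $\Cp$. It is nonconstant because $M$ is. Both roots of $z^2-\alpha(s_0)z+1$ have modulus one, so $|G(s_0)|=1$. By the open mapping theorem, $|G(s_2)|>1$ at some $s_2\in\Cp$. The derivation of (\ref{eq:front})--(\ref{eq:two}) used only (\ref{eq:quadratic}) and $G^2\neq1$, so it is valid at $s_2$. But $1+G(s_2)^{2N+1}$ and $G(s_2)^N$ are unbounded in $N$.

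\section{Decay of transients}
\label{app:decay}
This appendix supplements the theorem with stability in the time domain. Assume \eqref{eq:H} and let $M$ be strictly proper. Recall that, by the Paley--Wiener theorem, the Hardy space $H_2(\Cp)$ consists of the Laplace transforms of the functions in $L_2(0,\infty)$.

By (\ref{eq:bound}) and (\ref{eq:quadratic}), $|G|\le\min(1,4|M|)$, so $G\in H_2$. If $T$ is a polynomial and $E\in H_2$, then $(T(G)-T(0))E$ is a product of two $H_2$ functions. Its inverse transform is a convolution of two $L_2$ functions, and hence
\begin{equation}
 \mathcal{L}^{-1}\bigl[(T(G)-T(0))E\bigr](t)\to0\qquad\text{as } t\to\infty .
 \label{eq:decay}
\end{equation}

\emph{Commands.} For square-integrable commands, (\ref{eq:front})--(\ref{eq:two}) and (\ref{eq:decay}) show that every position tends to zero, after subtracting the vehicle's own command if it has one.

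\emph{Initial states.} Write $M=b/a$, where $a$ is the characteristic polynomial of the open loop. Assume also that all roots of $a+4b$ have negative real part, as is true for the PI model by (\ref{eq:cubic}). Let the commands be zero and let the absorber filters start at rest. We show that all inter-vehicle distances tend to zero, for arbitrary initial states of the vehicles governed by (\ref{eq:vehicle}).

By linearity, it suffices to treat one vehicle $m$ with a nonzero initial state. This adds a term $c/a$, with $\deg c<\deg a$, to the right-hand side of (\ref{eq:vehicle}) at $n=m$. Put $E=c/(a+4b)$, so that $c/a=w^2E$. Since $w(1-G)=1+G$, the term added to (\ref{eq:factor}) is $w(1-G^2)E$. Substitution verifies the solution given by the method of images,
\begin{equation}
 X_n=wE\,\bigl(G^{|n-m|}+I_n\bigr),\qquad
 I_n=\begin{cases}
 G^{2N+1-m-n}&\text{Front-sided,}\\
 -G^{m+n}&\text{Rear-sided,}\\
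 0&\text{Two-sided.}
 \end{cases}
\end{equation}
It is unique by the theorem. Using $w(1-G)=1+G$ again, the distance $X_n-X_{n+1}$ equals $E$ times a sum of at most two terms $\pm G^k(1+G)$. The inverse transform of $E$ decays exponentially, so (\ref{eq:decay}) proves the claim.

\section{Truncated absorbers}
\label{app:fir}
Take the PI model with the Front-sided controller, and replace $G$ in (\ref{eq:lead}) by a real FIR filter $F$. Since $X_1=K_NX_0$,
\begin{equation}
 \frac{X_0}{R}=\frac{1-F^2}{1-FK_N},
 \qquad\text{where, by (\ref{eq:K}),}\qquad
 1-K_N=\frac{(1-G)(1-G^{2N})}{1+G^{2N+1}} .
 \label{eq:fir}
\end{equation}
On the positive real axis $0<G<1$, so $0<K_N<1$ there, with limits $1$ at zero and $0$ at infinity. If $F(0)>1$, then $1-FK_N$ changes sign and vanishes at some $s>0$. At that point $F=1/K_N>1$, so the numerator does not vanish and the closed loop has an unstable pole.

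The procedure of \cite{Martinec2013} can produce such a filter. It truncates the impulse response of some $K_l$ at a time $\tau$, which gives $F(0)=y(\tau)$, where $y$ is the step response of $K_l$. The poles of $K_l$ are roots of cubics (\ref{eq:cubic}), with $\lambda$ an eigenvalue of the positive definite coupling matrix of the followers. Hence $1-y$ decays exponentially. Since $1-G=2/(w+1)=O(s)$ as $s\to0^+$, equation (\ref{eq:fir}) gives $1-K_l=O(s^2)$, and so $\int_0^\infty(1-y)\,dt=0$. As $y(0)=0$, we must have $y(\tau)>1$ for some $\tau$. Sufficiently fine sampling preserves $F(0)>1$. No claim is made here about the particular truncation used in the simulations of \cite{Martinec2013}.

\end{document}
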